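# Sharp High-Dimensional Rates for Detecting Model Shifts under Unknown Covariate Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning under covariate shift assume that the source and the target share a regression function. We ask how well this assumption can be tested in linear regression when the coefficients are dense, both covariance matrices are unknown, and the dimension $p$ is at least the total sample size $n$. For Gaussian designs, we determine the minimax detection rate up to logarithmic factors, for any ratio of the two sample sizes. The rate is the classical one-sample rate raised to a power $\omega\in(0,1]$. This exponent is an explicit ratio of elliptic integrals that depends only on $p/n$ and the condition number. It equals one at $p=n$ and is strictly smaller for $p>n$. The loss requires non-commuting covariances: if the two matrices commute, the classical rate is attainable throughout the proportional regime. The upper bound applies free probability to a weighted pool of the two samples. The lower bound uses priors on the covariances under which the labels are Gaussian given the design.

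## 1 Introduction

Two data sets have different covariate distributions. Can we tell whether their labels come from the same model? The answer matters for deciding whether to combine them. A difference in covariate distributions, or *covariate shift*, does not bias pooled least squares. A difference in regression coefficients, or *model shift*, does, and it can make pooling worse than discarding the source (Yang et al., 2025; Song et al., 2026).

When the total sample size $n$ exceeds the dimension $p$, one can fit a common model and examine the residuals (Chow, 1960; Gao and Wang, 2022). When $n\le p$, a common model fits any labels exactly, and no residuals remain. Existing two-sample tests then rely on sparsity or on structure in the covariances. To our knowledge, the minimax rate without such assumptions has been open, even when $n$ is a fixed fraction of $p$. This paper determines that rate up to logarithmic factors.

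### 1.1 Problem Setup

For task $i\in\{1,2\}$, we observe $n_i$ independent samples from
$$
y=x^\top\beta_i+\varepsilon,\qquad x\sim N(0,\Sigma_i),\qquad \varepsilon\sim N(0,\sigma_i^2), \tag{1}
$$
where $x\in\mathbb R^p$ and $\varepsilon$ are independent, as are the two data sets. Task one is the source, task two is the target, and $n=n_1+n_2$. We test
$$
H_0:\ \beta_1=\beta_2\qquad\text{against}\qquad H_1(\mu):\ \|\beta_1-\beta_2\|\ge\mu .
$$
The coefficients have bounded norm and the covariances have condition number at most $\kappa$. They are otherwise arbitrary and unknown. We seek the smallest detectable shift $\mu^\star$.

### 1.2 Summary of Results

Let $\nu$ be the classical squared rate for detecting a dense signal from $n_2$ samples, defined in (2). We prove that, up to logarithmic factors,
$$
(\mu^\star)^2\approx\nu^{\omega}\qquad\text{whenever } n\le p,
$$
where $\omega$ is given in (3). Theorem 2 provides the test and Theorem 3 the lower bound. There are three consequences.

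- First, if $n_1$ and $n_2$ are proportional to $p$, then $\mu^\star=p^{-\omega/4+o(1)}$. The classical exponent $1/4$ is lost as soon as $p/n$ is bounded above one.
- Second, a fixed small shift $\mu$ can be detected from a sublinear number of samples. That number is $p^{1-1/k}$, where $k\sim 2\log(1/\mu)\big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ as $\mu\to0$ (Corollary 4).
- Third, if $\Sigma_1$ and $\Sigma_2$ commute, then $O(p^{3/4})$ samples detect any fixed shift, and the rate $p^{-1/4}$ is attainable in the proportional regime (Proposition 5).

### 1.3 Related Work

The closest work on the testing problem is that of Gao and Wang (2022), who allow dense coefficients and obtain nearly optimal rates when $n>p$. Their test projects the labels onto the orthogonal complement of the column space of the pooled design. This complement is zero in our regime. Charbonnier et al. (2015) allow $p>n$ with sparse coefficients, and their null hypothesis includes $\Sigma_1=\Sigma_2$. Zhu and Bradic (2016) allow dense coefficients under structural conditions on the design. One-sample detection is studied by Ingster et al. (2010).

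The closest work in technique concerns the variance explained by a single regression with unknown covariance. Verzelen and Gassiat (2018) show that it cannot be estimated consistently when $p$ is polynomially larger than $n$. Kong and Valiant (2018) estimate it to any fixed accuracy from $o(p)$ samples. They approximate $\Sigma^{-1}$ by a polynomial and estimate the polynomial without bias, and our test follows this plan. Their analysis does not identify the exponent of the rate. Moreover, that one-sample problem is easy once the noise variance is known, whereas our lower bound holds with known noise.

Yang et al. (2025) compute the variance of pooled least squares under covariate shift for $n>p$, through self-consistent equations that assign an effective weight to each task. Our test uses an extension of those equations to $n\le p$. Song et al. (2026) analyze the pooled interpolator and estimate the size of the model shift for isotropic designs.

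We also use several established tools. The duality between polynomial approximation and lower bounds is standard in functional estimation (Cai and Low, 2011), and Polyanskiy et al. (2017) combine it with complex analysis. Lemma 7 uses a classical construction of Zolotarev type (Akhiezer, 1990). Lemma 9 combines the decomposition of Hoeffding (1948) with the isometry of Bargmann (1961). Lemma 12 rests on a theorem of Bandeira et al. (2023) and the standard Fock space model of circular variables.

### 1.4 Organization

Section 2 gives the assumptions and defines the exponent. Section 3 states the two bounds and illustrates them. Section 4 treats commuting covariances, and Section 5 concludes. Appendices A to C contain the proofs.

## 2 Preliminaries

### 2.1 Data Model and Assumptions

**Assumption 1.** Fix a known $\kappa>1$. The data follow (1), and the following hold.

1. $\kappa^{-1}I\preceq\Sigma_i\preceq I$ and $\|\beta_i\|\le1$ for $i=1,2$.
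2. Either $\sigma_1=\sigma_2=1$ (*known noise*), or $\sigma_1,\sigma_2\in[0,1]$ are arbitrary (*unknown noise*).
3. $n_0\le n_2\le n_1$ and $n\le p$, where $n_0$ is a large constant depending only on $\kappa$.

The risk of a test is its largest type I error plus its largest type II error over this class. Let $\mu^\star$ be the infimum of all $\mu$ for which some test has risk at most $1/3$. The alternative is empty for $\mu>2$, so $\mu^\star\le2$. Define
$$
\nu=\begin{cases}n_2^{-1/2}&\text{for known noise},\\ \min\{1,\sqrt p/n_2\}&\text{for unknown noise}.\end{cases} \tag{2}
$$
Throughout, $C$ and $c$ are positive constants depending only on $\kappa$, and $\asymp$ denotes equality up to such constants.

### 2.2 The Exponent

Let $a=1-1/\kappa$, $\gamma=n/p$, and $R=\gamma^{-1/2}\ge1$. Define
$$
J(x)=\int_a^x\frac{du}{\sqrt{u(u-a)(1-au/R^2)}},\qquad \omega=\omega(a,R)=\frac{J(1)}{J(R)}. \tag{3}
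$$
Then $0<\omega\le1$, and $\omega=1$ exactly when $n=p$.

To interpret (3), represent a covariance eigenvalue $t$ by $u=1-t$. The spectrum lies in $[0,a]$, and the inverse $1/t$ has its pole at $u=1$. We will see that the variance of estimating a polynomial of the covariance is governed by the size of that polynomial on the disc $|u|\le R$. When $p>n$, this disc contains the pole, which forces a trade-off between bias and variance. The exponent $\omega$ is the harmonic measure of the circle $|u|=R$, seen from the pole, in the disc slit along $[0,a]$.

Our logarithmic factors are powers of
$$
L=1+\omega\log(1/\nu)\le 1+\tfrac12\log n_2 .
$$

## 3 Unknown Covariate Shifts

### 3.1 Main Results

**Theorem 2 (Upper bound).** *Under Assumption 1, $\mu^\star\le CL^{5}\nu^{\omega/2}$.*

We describe the test here and give the proof in Appendix B. Let $\Gamma_i$ be the covariance of $(x,y)$ in task $i$. Its blocks include $\Sigma_i$ and $b_i=\Sigma_i\beta_i$. For nonnegative weights with $\alpha_1+\alpha_2=1$, write $\Sigma_\alpha=\alpha_1\Sigma_1+\alpha_2\Sigma_2$, and define $b_\alpha$ and $\Gamma_\alpha$ likewise. The population pooled regression satisfies
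$$
\Sigma_\alpha^{-1}b_\alpha-\beta_2=\alpha_1\Sigma_\alpha^{-1}\Sigma_1(\beta_1-\beta_2). \tag{4}
$$
We replace the inverse by a polynomial $Q$, set $\theta_\alpha=Q(\Sigma_\alpha)b_\alpha$ and $q_\alpha=(-\theta_\alpha,1)$, and measure the fit on the target by
$$
f_\alpha=\begin{cases}q_\alpha^\top\Gamma_2q_\alpha-1&\text{for known noise},\\ \|b_2-\Sigma_2\theta_\alpha\|^2&\text{for unknown noise}.\end{cases} \tag{5}
$$
In both cases $f_\alpha\asymp\|\theta_\alpha-\beta_2\|^2$. Since $f_\alpha$ is a polynomial in $(\Gamma_1,\Gamma_2)$, it has an unbiased estimator. The test rejects when this estimator is large.

The weights control the variance. We choose them from the data so that neither of the two quantities
$$
\ell_i(\alpha)=\frac{\alpha_i}{n_i}\operatorname{tr}[\Sigma_i\,g(\Sigma_\alpha)],\qquad g(t)=\frac{t}{(R-1+t)^2}, \tag{6}
$$
is much larger than one. At $R=1$, the equations $\ell_1=\ell_2=1$ are the limit as $n\downarrow p$ of the self-consistent equations of Yang et al. (2025), with the weights normalized to sum to one.

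### 3.2 A Matching Lower Bound

**Theorem 3 (Lower bound).** *Under Assumption 1, $\mu^\star\ge cL^{-3}\nu^{\omega/2}$. This remains true if the null hypothesis also requires $\Sigma_1=\Sigma_2$ and $\sigma_1=\sigma_2=1$.*

Thus a covariate shift can mask a model shift so well that the two data sets appear to come from one distribution.

The proof, in Appendix C, places $\beta_1$ in a hidden low-dimensional subspace on which the covariance is not the identity. Within that subspace we find a vector $v$ such that $x^\top v+\mu_0\varepsilon$ is almost uncorrelated with all the labels, given the design. Under the alternative, we couple this variable to a new random direction of the target covariates. This moves $\beta_2$ by about $\mu_0$ and barely changes the law of the data.

### 3.3 Illustrative Examples

**Corollary 4.** *The following hold under Assumption 1, for either noise model.*

1. *If $n_i/p\to\gamma_i>0$ for $i=1,2$, then $\mu^\star=p^{-\omega/4+o(1)}$, where $\omega$ is evaluated at $R=(\gamma_1+\gamma_2)^{-1/2}$.*
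2. *Let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, fix $k>2$, and let $n_1=n_2=\lfloor p^{1-1/k}\rfloor$. For all large $p$,*
$$
ck^{-3}\rho^{k/2}\le\mu^\star\le Ck^5\rho^{k/2}.
$$

*Proof.* In the first case $\nu=p^{-1/2+o(1)}$, and $\omega$ is continuous in $R$. In the second case $R\to\infty$, so $J(1)\to\log(1/\rho)$ and $J(R)=\log R+O(1)$. Hence $\nu^\omega$ tends to $\rho^{k-1}$ for known noise and to $\rho^{k-2}$ for unknown noise. Apply Theorems 2 and 3. ∎

For example, take $\kappa=4$ and $n_1=n_2=p/8$. Then $\omega\approx0.49$, so the smallest detectable shift is about $p^{-0.12}$, compared with the classical $p^{-1/4}$.

## 4 Comparison to Commuting Covariances

Simultaneous diagonalizability is a common simplifying assumption in the theory of covariate shift (see, e.g., Mallinar et al., 2024). In our problem it changes the rate.

**Proposition 5.** *Suppose Assumption 1 holds and $\Sigma_1\Sigma_2=\Sigma_2\Sigma_1$ under both hypotheses. Then $(\mu^\star)^2\le Cp^{3/2}/(n_1n_2)$. The test does not need to know the common eigenbasis.*

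In the proportional regime this gives $\mu^\star=O(p^{-1/4})$. By Corollary 4, that is polynomially smaller than the general rate whenever $\gamma_1+\gamma_2<1$. The proof is in Appendix B.4.

## 5 Conclusion

We have determined the rate for detecting a dense model shift under an unknown covariate shift when $p\ge n$. The two bounds differ by a factor of order $L^8$, which is polylogarithmic in the reciprocal of the rate. Several questions remain. We have not found the exact logarithmic factor or treated non-Gaussian designs. The test uses $\kappa$, and its direct evaluation takes quasi-polynomial time. It would be useful to attain the same exponent adaptively and in polynomial time.

## Appendix A Basic Tools

### A.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. For a function $F$, let $\|F\|_\varrho=\max_{|u|\le\varrho}|F(u)|$. Set
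$$
\eta=\sqrt\nu,\qquad\tau=\eta^\omega,\qquad h=\frac{c_0}{L},\qquad\lambda=h(1+\log R),\qquad D=\Big\lceil\frac1\lambda\log\frac{2}{\eta h}\Big\rceil .
$$
Here $c_0=c_0(\kappa)$ is a small constant, and the constants $C,c$ in the appendices do not depend on it. We choose $n_0$ after $c_0$. Since $L\le1+\log n_2$, each power of $1/h$ that occurs below is then negligible compared with each positive power of $n_2$ that occurs.

If $F$ is analytic on $|u|\le\varrho e^\lambda$, Cauchy's estimates show that its Taylor polynomial $F_D$ of degree $D$ satisfies
$$
\|F-F_D\|_\varrho\le\frac{e^{-\lambda D}}{e^\lambda-1}\|F\|_{\varrho e^\lambda}\le\frac\eta2\|F\|_{\varrho e^\lambda}. \tag{7}
$$

We use the Gaussian Poincaré inequality and the following bound (Davidson and Szarek, 2001). If $W$ is an $m\times m'$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$,
$$
\text{every eigenvalue of }(WW^\top)^{1/2}\text{ lies within }\sqrt m+t\text{ of }\sqrt{m'}. \tag{8}
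$$

### A.2 Approximation Estimates

**Lemma 6.** *We have $D\le Ch^{-2}$. If $|a'-a|\le h$, $R'\ge1$, and $|\log(R'/R)|\le2\lambda$, then $\eta^{\omega(a',R')}\asymp\tau$.*

*Proof.* With $k=a/R$, the substitution $u=av$ gives
$$
J(x)=\int_1^{x/a}\frac{dv}{\sqrt{v(v-1)(1-k^2v)}} .
$$
For $v\le R/a$, we have $1-k^2v\in[1-a,1]$. Hence $J(1)\asymp1$, $J(R)\asymp1+\log R$, and $\lambda\asymp h/\omega$. It follows that $D\le C(L+\log(2/h))/h\le Ch^{-2}$.

The logarithmic derivative of the integrand with respect to $\log k$ is $k^2v/(1-k^2v)\le C/R$. The derivative of either integral with respect to the logarithm of its upper limit is at most $C$. Therefore
$$
|\partial_a\log\omega|\le C,\qquad|\partial_{\log R}\log\omega|\le C/(1+\log R).
$$
Integrating gives $|\omega(a',R')-\omega|\le Ch\omega$. The claim follows because $h\omega\log(1/\eta)\le1$. ∎

We next extend $J$ to the slit disc $\{|u|\le R\}\setminus[0,a]$, using principal branches in
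$$
dJ=(1-a/u)^{-1/2}(1-au/R^2)^{-1/2}\,\frac{du}u .
$$
On the circle $u=Re^{\mathrm i\vartheta}$, this equals $\mathrm i\,d\vartheta/|1-a/u|$. Thus $J$ is defined modulo a period $\mathrm iT$ with $T\ge\pi$. On the two sides of the slit, $dJ$ is imaginary with opposite signs, and its singularities at $0$ and $a$ are integrable. So $\operatorname{Re}J$ is harmonic and continuous up to the boundary. It equals $0$ on the slit and $J(R)$ on the circle. The same holds with any $0<a'<1\le R'$ in place of $a,R$.

**Lemma 7.** *Let $R_1=Re^\lambda$. There is a real polynomial $P$ of degree at most $D$ such that*
$$
P(1)=1,\qquad\max_{[0,a]}|P|\le C\tau,\qquad\|P\|_{R_1}\le C\tau/\eta .
$$

*Proof.* Take $J$ and $T$ for the radius $R'=Re^{2\lambda}$, and write $\omega'=\omega(a,R')$. For an integer $j\ge0$, the function $F=\cosh(2\pi jJ/T)$ is single-valued and continuous across the slit. By Morera's theorem it is analytic on the whole disc. It is real on the real axis, and $|F|\le1$ on $[0,a]$.

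Choose the largest $j$ with $\exp(2\pi jJ(R')/T)\le1/\eta$. Then $\|F\|_{R'}\le1/\eta$. Since $J(1)/T\le C$, maximality gives $F(1)\ge\max\{1,c\eta^{-\omega'}\}$. By (7), $\|F-F_D\|_{R_1}\le1/2$. Take $P=F_D/F_D(1)$ and apply Lemma 6. ∎

**Lemma 8.** *Let $0<a'<1<R'$, $\omega'=\omega(a',R')$, and $r=D+2$. There are $u_1,\dots,u_r\in[0,a']$ and real $m_1,\dots,m_r$ with $\sum_k|m_k|\le1$ such that*
$$
\Big|\eta^{\omega'}F(1)-\sum_km_kF(u_k)\Big|\le3\eta\|F\|_{R'e^\lambda}
$$
*for every $F$ that is analytic on $|u|\le R'e^\lambda$ and real on the real axis.*

*Proof.* First let $F$ be a real polynomial of degree at most $D$. The maximum principle, applied to $\log|F|$ and the harmonic function $\operatorname{Re}J/J(R')$, gives
$$
\eta^{\omega'}|F(1)|\le\Big(\max_{[0,a']}|F|\Big)^{1-\omega'}\big(\eta\|F\|_{R'}\big)^{\omega'}\le\max_{[0,a']}|F|+\eta\|F\|_{R'}.
$$
By the Hahn–Banach theorem, $F\mapsto\eta^{\omega'}F(1)$ is a sum of two linear functionals, each bounded by one of the two terms on the right. The first lies in the convex hull of the functionals $F\mapsto\pm F(u)$ with $u\in[0,a']$. By Carathéodory's theorem, it equals $\sum_{k\le r}m_kF(u_k)$ with $\sum_k|m_k|\le1$. So for such polynomials the error is at most $\eta\|F\|_{R'}$. For general $F$, apply this to $F_D$ and use (7). ∎

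### A.3 Variance of Unbiased Estimators

Let $N_1,N_2$ be independent $(p+1)\times(p+1)$ matrices with independent standard complex Gaussian entries. Define
$$
Z_i=(2n_i)^{-1/2}\,\Gamma_i^{1/2}(N_i+N_i^\top)\Gamma_i^{1/2}.
$$
A dot denotes a derivative with respect to $(N_1,N_2)$ in a direction of unit Frobenius norm. Let $Y=1+(\|N_1\|+\|N_2\|)/\sqrt p$. By (8), $\mathbb P(Y>C)\le e^{-p}$ and $\mathbb EY^m\le C^m$ for $m\le p$. Since $\|\Gamma_i\|\le3$,
$$
\|\Gamma_i+Z_i\|\le CY\sqrt{p/n_i},\qquad\|\dot Z_i\|_F\le C/\sqrt{n_i}. \tag{9}
$$
We evaluate real polynomials at complex arguments algebraically. In particular, a squared norm becomes a sum of squares.

**Lemma 9.** *Let $f(\Gamma_1,\Gamma_2)$ be a real polynomial of degree at most $\sqrt{n_2}$. It has an unbiased estimator $\hat f$ with*
$$
\operatorname{Var}\hat f\le4\,\mathbb E\big\|\nabla_N f(\Gamma_1+Z_1,\Gamma_2+Z_2)\big\|^2 .
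$$

*Proof.* Write each bihomogeneous part of $f$ as a multilinear form that is symmetric within each task. Evaluate it on the outer products of distinct samples $(x,y)$, and average over all choices of samples. The sum of these averages is $\hat f$.

Expand $f(\Gamma_1+\Delta_1,\Gamma_2+\Delta_2)=\sum_{k,l}f_{kl}(\Delta_1^{\otimes k},\Delta_2^{\otimes l})$ in forms with the same symmetry. By multilinearity, $\hat f=\sum_{k,l}\hat f_{kl}$, where $\hat f_{kl}$ averages $f_{kl}$ over distinct centered outer products. Let $V_{kl}$ be the second moment of one term in this average. Terms using different sets of samples are orthogonal, so
$$
\operatorname{Var}\hat f=\sum_{k+l\ge1}\binom{n_1}k^{-1}\binom{n_2}l^{-1}V_{kl}\le4\sum_{k+l\ge1}\frac{k!\,l!}{n_1^kn_2^l}V_{kl}.
$$
Here we used $m(m-1)\cdots(m-k+1)\ge m^k/2$ for $k^2\le m$.

The number $V_{kl}$ depends on the outer products only through their covariances. In task $i$, the covariance of entries $(s,t)$ and $(s',t')$ is
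$$
(\Gamma_i)_{ss'}(\Gamma_i)_{tt'}+(\Gamma_i)_{st'}(\Gamma_i)_{ts'}=n_i\,\mathbb E\big[(Z_i)_{st}\overline{(Z_i)_{s't'}}\big].
$$
The complex Wick formula therefore gives $\mathbb E|f_{kl}(Z_1^{\otimes k},Z_2^{\otimes l})|^2=k!\,l!\,V_{kl}/(n_1^kn_2^l)$. Distinct monomials in $N$ are orthogonal. Hence $\mathbb E\|\nabla_Nf\|^2$ is the sum of these quantities, each multiplied by $k+l$. ∎

## Appendix B Proofs for the Upper Bounds

### B.1 Choosing the Weights

Let $\mathcal A$ consist of the weights with $\alpha_1/\alpha_2=e^sn_1/n_2$, where $s$ runs over a $ch$-net of $[-\log\kappa,\log\kappa]$ containing $0$. Then $|\mathcal A|\le C/h$, $\alpha_i\asymp n_i/n$, and $\alpha_1\ge c$. For $Z_\alpha=\alpha_1Z_1+\alpha_2Z_2$, (9) gives
$$
\|\Gamma_\alpha+Z_\alpha\|\le CYR,\qquad\|\dot Z_\alpha\|_F\le C/\sqrt n. \tag{10}
$$
Call $\alpha\in\mathcal A$ *admissible* if $\max_i\ell_i(\alpha)\le1+h$.

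**Lemma 10.** *There is a data-dependent $\hat\alpha\in\mathcal A$ that is admissible with probability at least $0.95$.*

*Proof.* If $R\ge2$, then $g\le g(1)=R^{-2}$ on $[0,1]$. The weights $\alpha_i=n_i/n$ then satisfy $\ell_i\le p/(nR^2)=1$.

Suppose $R<2$. The difference $\ell_1-\ell_2$ changes sign as $\alpha_1$ runs from $0$ to $1$. At a zero,
$$
\ell_1=\ell_2=\frac{n_1\ell_1+n_2\ell_2}{n}=\frac1n\operatorname{tr}\big[\Sigma_\alpha^2(R-1+\Sigma_\alpha)^{-2}\big]\le\frac p{nR^2}=1 .
$$
The two traces in (6) differ by a factor of at most $\kappa$, so this zero has $|s|\le\log\kappa$. Each $\ell_i$ is $C$-Lipschitz in $s$. Hence some $\alpha\in\mathcal A$ has $\max_i\ell_i\le1+h/2$. It suffices to estimate every $\ell_i(\alpha)$ within $h/4$ and minimize the estimated maximum.

The function $g$ is analytic and bounded by $C$ on $|t-1|\le(1+a)/2$. Replacing it by its Taylor polynomial at $1$ of a suitable degree $m\le C\log(1/h)$ changes $\ell_i$ by at most $h/8$. The Taylor coefficients are at most $C^m$.

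Now use $\alpha_i/n_i\le C/p$, the inequality $|\operatorname{tr}A|\le\sqrt p\|A\|_F$, and (9)–(10). They show that the resulting polynomial, evaluated at $(\Gamma_i+Z_i)_i$, has gradient at most $(CY)^{m+1}/\sqrt p$. By Lemma 9, its estimator has variance at most $h^{-C}/p$. Chebyshev's inequality and a union bound finish the proof. ∎

### B.2 A Resolvent Estimate

We use the following result.

**Theorem 11 (Bandeira et al., 2023, Theorem 2.10).** *Let $\mathbf X=A_0+\sum_jg_jA_j$, where the $A_j$ are deterministic $d\times d$ Hermitian matrices and the $g_j$ are independent real standard Gaussians. Let $\mathbf X_{\rm free}=A_0\otimes1+\sum_jA_j\otimes s_j$, where the $s_j$ are free standard semicircular variables. Let $\sigma^2=\|\sum_{j\ge1}A_j^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $\mathbf X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathbf X$ lies within*
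$$
C\big(\sqrt{v\sigma}(\log d)^{3/4}+vt\big)
$$
*of the spectrum of $\mathbf X_{\rm free}$, where $C$ is universal.*

The published statement has a parameter $\sigma_*\le v$ in the last term. We also note that $\sigma^2\le dv^2$.

**Lemma 12.** *Let $\alpha$ be admissible, let $Z$ be the upper left $p\times p$ block of $Z_\alpha$, and let $A=\Sigma_\alpha+Z$. With probability at least $1-e^{-\sqrt p/2}$, we have $Y\le C$ and*
$$
\|(z-A)^{-1}\|\le\frac C{h^2R_1}\qquad\text{for all }z\in\mathbb C\text{ with }|z-1|\ge R_1 .
$$

*Proof.* Fix such a $z$, and let $G=(z-\Sigma_\alpha)^{-1}$ and $H=G\Sigma_\alpha G^*=G^*\Sigma_\alpha G$. Then $\|G\|\le\kappa/|z-1|$, and $H$ is real symmetric with condition number at most $C$. For $t\in[1/\kappa,1]$,
$$
|z-t|\ge R_1-1+t\ge e^h(R-1+t),
$$
so $H\preceq e^{-2h}g(\Sigma_\alpha)$.

*Step 1: Contraction.* Write $Z=\sum_j\xi_jB_j$, with independent standard complex Gaussians $\xi_j$ and real symmetric $B_j$. The covariance formula in Lemma 9 and admissibility give
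$$
\sum_jB_jHB_j=\sum_{i=1}^2\frac{\alpha_i^2}{n_i}\big(\operatorname{tr}[\Sigma_iH]\,\Sigma_i+\Sigma_iH\Sigma_i\big)\preceq\Big((1+h)e^{-2h}+\frac Cp\Big)\Sigma_\alpha\preceq e^{-h/2}\Sigma_\alpha .
$$
With $T_j=GB_j$, it follows that
$$
\sum_jT_j^*\Sigma_\alpha T_j\preceq e^{-h/2}\Sigma_\alpha,\qquad\sum_jT_jHT_j^*\preceq e^{-h/2}H. \tag{11}
$$

*Step 2: The free model.* Realize the semicircular variables as $l+l^*$, where the $l$ are creation operators on the full Fock space. Let $l_j',l_j''$ correspond to the real and imaginary parts of $\xi_j$. Then $\xi_j$ is replaced by $l_j^++(l_j^-)^*$, where the operators $l_j^\pm=(l_j'\pm\mathrm il_j'')/\sqrt2$ are isometries with mutually orthogonal ranges.

Put $\mathsf S_+=\sum_jT_j\otimes l_j^+$ and $\mathsf S_-=\sum_jT_j^*\otimes l_j^-$. Since $\mathsf S_-^*\mathsf S_+=0$,
$$
(I-GZ)_{\rm free}=I-\mathsf S_+-\mathsf S_-^*=(I-\mathsf S_-^*)(I-\mathsf S_+).
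$$
Iterating (11) gives $\|\mathsf S_\pm^m\|\le Ce^{-mh/4}$. By the Neumann series, $(I-GZ)_{\rm free}$ has an inverse of norm at most $Ch^{-2}$.

*Step 3: Comparison.* Apply Theorem 11 to the Hermitian dilation of $I-GZ$, with $t=p^{1/4}$. By (10), $v\le C\|G\|/\sqrt n\le C/\sqrt p$, so $\sigma\le C$. The error in Theorem 11 is at most $Cp^{-1/4}\log p$, which is negligible compared with $h^2$. Thus $\|(I-GZ)^{-1}\|\le Ch^{-2}$ with probability at least $1-e^{-\sqrt p}$.

On $\{Y\le C\}$, we have $\|GZ\|\le1/2$ for $|z-1|\ge CR_1$. On the remaining annulus, $GZ$ is $(C/R_1)$-Lipschitz in $z$. A union bound over a net of $O(h^{-4})$ points makes the estimate uniform. Finally, $(z-A)^{-1}=(I-GZ)^{-1}G$. ∎

### B.3 Proof of Theorem 2

Since $\mu^\star\le2$, we may assume $\nu<1$. Take $P$ from Lemma 7, and define the polynomial $Q$ by $tQ(t)=1-P(1-t)$.

*Bias.* We have $\theta_\alpha=(I-P(I-\Sigma_\alpha))\Sigma_\alpha^{-1}b_\alpha$, so $\|\theta_\alpha-\Sigma_\alpha^{-1}b_\alpha\|\le C\tau$. By (4), every $\alpha\in\mathcal A$ satisfies
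$$
f_\alpha\le C\tau^2\ \text{ under }H_0,\qquad f_\alpha\ge c\mu^2-C\tau^2\ \text{ under }H_1(\mu). \tag{12}
$$

*Variance.* The degree of $f_\alpha$ is at most $2D+2\le\sqrt{n_2}$, so Lemma 9 applies. Fix an admissible $\alpha$, and evaluate all polynomials at $(\Gamma_i+Z_i)_i$.

On the circle $|z-1|=R_1$, we have $|z|\ge hR_1/2$, and hence $|Q(z)|\le C\tau/(\eta hR_1)$. On the event of Lemma 12, Cauchy's formula and (10) give
$$
\|Q(A)\|\le\frac{C\tau}{\eta h^3R_1},\qquad\|(Q(A))^{\displaystyle\cdot}\|\le\frac{C\tau}{\eta h^5R_1^2\sqrt n}.
$$
Using (10) for the factor $b_\alpha$, together with $R\sqrt n=\sqrt p$, we get
$$
\|q_\alpha\|\le\frac{C\tau}{\eta h^3},\qquad\|\dot q_\alpha\|\le\frac{C\tau}{\eta h^5\sqrt p}.
$$
By (9), the vector $d=(\Gamma_2+Z_2)q_\alpha$ then satisfies
$$
\|d\|\le\frac{C\tau}{\eta h^3}\sqrt{\frac p{n_2}},\qquad\|\dot d\|\le\frac{C\tau}{\eta h^5\sqrt{n_2}} .
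$$
For known noise, $f_\alpha=q_\alpha^\top d-1$. For unknown noise, $f_\alpha=\sum_{j\le p}d_j^2$. In both cases (2) gives
$$
|\dot f_\alpha|\le Ch^{-8}\tau^2\nu/\eta^2=Ch^{-8}\tau^2 .
$$

The Taylor coefficients of $Q$ at $1$ are at most $Cp$, so the gradient is always at most $(pY)^{CD}$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $p^{CD}e^{-\sqrt p/4}$ to its second moment. This is smaller than $1/p\le\tau^4$. Therefore $\operatorname{Var}\hat f_\alpha\le Ch^{-16}\tau^4$.

*The test.* By Chebyshev's inequality and a union bound, with probability at least $0.95$,
$$
|\hat f_\alpha-f_\alpha|\le Ch^{-9}\tau^2\qquad\text{for all admissible }\alpha .
$$
Reject when $\hat f_{\hat\alpha}>C'h^{-9}\tau^2$, where $C'$ is a large constant. By Lemma 10 and (12), both error probabilities are at most $0.1$ once $\mu\ge Ch^{-5}\tau$. ∎

### B.4 Proof of Proposition 5

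Let $d=\Sigma_1b_2-\Sigma_2b_1$ and $f=d^\top d$. If the covariances commute, then $d=\Sigma_1\Sigma_2(\beta_2-\beta_1)$. Thus $f=0$ under $H_0$, and $f\ge\kappa^{-4}\mu^2$ under $H_1(\mu)$.

At $(\Gamma_i+Z_i)_i$, (9) gives $\|d\|\le CY^2p/\sqrt{n_1n_2}$ and $\|\dot d\|\le CY\sqrt{p/(n_1n_2)}$. By Lemma 9, $\hat f$ has standard deviation at most $Cp^{3/2}/(n_1n_2)$. Chebyshev's inequality completes the proof. ∎

## Appendix C Proofs for the Lower Bound

### C.1 The Two Priors

Set $\delta=h^3$, $a'=a-h$, $R'=\max\{1,Re^{-2\lambda}\}$, and $\omega'=\omega(a',R')$. If $R'>1$, take $(u_k,m_k)_{k\le r}$ from Lemma 8. If $R'=1$, then $\omega'=1$, and we take $r=1$ and $u_1=m_1=0$. In both cases $r\le Ch^{-2}$. Define
$$
w_k=1-\gamma u_k,\qquad c_k=\frac{u_k}{(1-u_k)w_k},\qquad\phi_k=\frac{|m_k|^{1/2}}2,\qquad\psi_k=-\frac{2\delta\operatorname{sgn}(m_k)|m_k|^{1/2}}{(1-u_k)w_k},
$$
and let $\mu_0=\delta\eta^{\omega'}$. Then $w_k\in[1/\kappa,1]$, $c_k\le\kappa^2$, $\|\phi\|\le1/2$, and $\|\psi\|+\mu_0\le C\delta$. Let $\chi=0$ for known noise and $\chi=1$ for unknown noise.

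The hidden variables are $U=[U_1,\dots,U_r]\in\mathbb R^{p\times r}$ and $e\in\mathbb R^p$. Let $X\in\mathbb R^{n\times p}$ be the stacked design, let $\varepsilon\in\mathbb R^n$, and write $X_2,\varepsilon_2$ for their target rows. Put
$$
\beta=U\phi,\qquad v=U\psi,\qquad y=X\beta+\varepsilon,\qquad\zeta=X_2v+\mu_0\varepsilon_2 .
$$
Define two unnormalized measures on $(U,e,X,\varepsilon)$ by the densities
$$
\begin{aligned}
\mathsf M_0&=\exp\Big(-\frac p2\|U\|_F^2-\frac p2\|e\|^2-\frac12\|X\|_F^2-\frac12\sum_kc_k\|XU_k\|^2-\frac12\|\varepsilon\|^2\Big),\\
\mathsf M_1&=\mathsf M_0\exp\Big(\zeta^\top X_2e-\frac\chi2\|\zeta\|^2\Big).
\end{aligned}
$$
Each exponent is quadratic once $(U,e)$ is fixed, and also once $X$ is fixed. Fixing $(U,e)$ gives valid regression models. Fixing $X$ lets us compare the laws of the data. We normalize the measures in both ways and show that the two normalizations are close.

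Let $\mathbb P_j$ be the normalized restriction of $\mathsf M_j$ to
$$
\mathcal G=\Big\{\big\|[U,e]^\top[U,e]-\operatorname{diag}(w_1,\dots,w_r,1)\big\|\le h^2\Big\}.
$$

**Lemma 13.** *Each $\mathbb P_j$ is well defined. Given $(U,e)$, the data $(X/\sqrt{1+h/2},\,y)$ satisfy Assumption 1. Under $\mathbb P_0$, the two tasks have the same distribution and unit noise variance. Under $\mathbb P_1$, they satisfy $H_1(\mu_0/2)$.*

*Proof.* Fix $(U,e)\in\mathcal G$. Both densities factor over the samples. All samples under $\mathbb P_0$, and the source samples under $\mathbb P_1$, follow (1) with coefficient $\beta$, noise variance one, and covariance
$$
\Sigma_1=\Big(I+\sum_kc_kU_kU_k^\top\Big)^{-1}.
$$
Since $c_kw_k=u_k/(1-u_k)$, the definition of $\mathcal G$ gives $(1/\kappa+h-Ch^2)I\preceq\Sigma_1\preceq I$.

Under $\mathbb P_1$, the density of a target pair $(x,\varepsilon)$ has the additional factor
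$$
\exp\Big((e^\top x)(v^\top x+\mu_0\varepsilon)-\frac\chi2(v^\top x+\mu_0\varepsilon)^2\Big).
$$
This changes its precision matrix by at most $C\delta$. The pair is therefore Gaussian, and $\|\Sigma_2-\Sigma_1\|\le C\delta$. The admissible values of $(U,e)$ form a compact set of positive volume, so $0<\mathsf M_j(\mathcal G)<\infty$. Completing the square in $\varepsilon$ gives
$$
\beta_2=\beta+\frac{\mu_0(e-\chi v)}{1+\chi\mu_0^2},\qquad\sigma_2^2=\frac1{1+\chi\mu_0^2}.
$$
Hence $\|\beta_2-\beta\|\ge\mu_0/2$, and both coefficient vectors have norm at most $2/3$. Rescaling the covariates places both spectra in $[1/\kappa,1]$ and multiplies the coefficients by $\sqrt{1+h/2}$. ∎

The rescaling does not affect total variation distances, so we work with $X$ from now on.

### C.2 Concentration Estimates

Let $S=X^\top X/p$, $K=XX^\top/p$, and $K_2=X_2X_2^\top/p$. Under $\mathsf M_0$ and given $X$, the variables
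$$
\sqrt p\,U_k\sim N(0,(I+c_kS)^{-1}),\qquad\sqrt p\,e\sim N(0,I),\qquad\varepsilon\sim N(0,I) \tag{13}
$$
are independent. The conditional covariance $V$ of $\zeta$ is therefore the target block of $\mu_0^2I+\sum_k\psi_k^2K(I+c_kK)^{-1}$. Define
$$
M=K_2-\chi I,\qquad\Lambda(X)=-\tfrac12\log\det(I-MV).
$$

On the convex set $\{\|X\|\le3\sqrt p\}$, we have $\|M\|\le C$ and $\|V\|\le C\delta^2$. The differential of $K(I+c_kK)^{-1}$ is $(I+c_kK)^{-1}\,dK\,(I+c_kK)^{-1}$. Hence $|d\Lambda|\le C\delta^2\|dK\|_*$, and on this set
$$
|\Lambda(X)-\Lambda(X')|\le C\delta^2\|X-X'\|_*/\sqrt p\le C\delta^2\|X-X'\|_F. \tag{14}
$$
Extend $\Lambda$ to all matrices by composing it with the Frobenius projection onto the set. Let $\Lambda_0$ be its mean at a standard Gaussian matrix.

Let $\mathcal H$ be the event that $X$ satisfies the following conditions.

1. $\|K-(1+\gamma)I\|\le(2+h^2/8)\sqrt\gamma$ and $\|K_2-I\|\le4\sqrt{n_2/p}$.
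2. $|p^{-1}\operatorname{tr}(I+c_kS)^{-1}-w_k|\le\delta$ for all $k$.
3. $|\Lambda(X)-\Lambda_0|\le h$.

**Lemma 14.** *For $j=0,1$, we have $\mathbb P_j(\mathcal H)\ge0.99$.*

*Proof.* Fix $(U,e)\in\mathcal G$, and let $\Pi$ project onto the span of the columns of $[U,e]$. Both covariances act as the identity on the kernel of $\Pi$. Write the rows of task $i$ as $X_i=W_i\Sigma_i^{1/2}$, where the stacked matrix $W$ is standard Gaussian. We choose the constants below so that the failure probabilities sum to at most $0.01$.

For the first condition, apply (8) to $W$, $W(I-\Pi)$, and $W\Pi$. In particular, $\|W\Pi\|\le2\sqrt n$. Since $\|\Sigma_2^{1/2}-\Sigma_1^{1/2}\|\le C\delta$,
$$
W(I-\Pi)W^\top\preceq W\Sigma_1W^\top\preceq WW^\top,\qquad\|XX^\top-W\Sigma_1W^\top\|\le C\delta\|W\Pi\|^2 .
$$
Using $r+1\le\sqrt p$, we conclude that
$$
\|K-(1+\gamma)I\|\le2\sqrt\gamma+Cp^{-1/2}+C\delta\gamma\le\sqrt\gamma\,(2+Cn^{-1/2}+Ch^3).
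$$
This proves the bound on $K$. The same argument for the target rows proves the bound on $K_2$.

For the second condition, let $t_k=p^{-1}\operatorname{tr}(I+c_kS)^{-1}$. Let $S_{-l}$ omit sample $l$, and put $q_l=p^{-1}x_l^\top(I+c_kS_{-l})^{-1}x_l$. The Sherman–Morrison formula gives
$$
1=t_k+\frac1p\sum_{l=1}^n\frac{c_kq_l}{1+c_kq_l}.
$$
Given the other samples, $q_l$ has variance at most $C/p$, and its mean is within $Cr/p$ of $t_k$. Thus $\mathbb E|q_l-t_k|\le Cp^{-1/2}$. The function $t\mapsto t+\gamma c_kt/(1+c_kt)$ has derivative at least one and equals one at $w_k$. Hence $\mathbb E|t_k-w_k|\le Cp^{-1/2}$. Apply Markov's inequality and a union bound over $k$.

For the third condition, (14) and the Poincaré inequality give $|\Lambda(W)-\Lambda_0|\le C\delta^2$. The matrix $X-W$ has rank at most $r+1$, and $\|X\|,\|W\|\le3\sqrt p$. The first inequality in (14) gives $|\Lambda(X)-\Lambda(W)|\le Cr\delta^2\le Ch^4$. ∎

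Let $\mathbb Q_j$ be the normalized restriction of $\mathsf M_j$ to $\mathcal H$.

**Lemma 15.** *For $j=0,1$, the measure $\mathbb Q_j$ is well defined, and $\mathbb Q_j(\mathcal G)\ge0.99$.*

*Proof.* Fix $X\in\mathcal H$. The precision matrix of the Gaussian vector (13) is at least $I$, and the extra factor in $\mathsf M_1$ changes it by at most $C\delta$ in operator norm. The matrices in $\mathcal H$ form a bounded set, so $\mathsf M_j(\mathcal H)$ is finite. It is positive by Lemma 14.

Under $\mathbb Q_j$ and given $X$, the vector is centered Gaussian with covariance within $C\delta$ of that in (13). By the second condition of $\mathcal H$, the mean of $[U,e]^\top[U,e]$ is within $C\delta$ of $\operatorname{diag}(w_1,\dots,w_r,1)$ in operator norm. Each entry has variance at most $C/p$. With probability at least $0.99$, the total deviation is therefore at most $C\delta+Cr/\sqrt p\le h^2$. ∎

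### C.3 Proof of Theorem 3

The measures $\mathbb P_j$ and $\mathbb Q_j$ have the same conditional law on $\mathcal G\cap\mathcal H$. Lemmas 14 and 15 therefore give
$$
\mathrm{TV}(\mathbb P_j,\mathbb Q_j)\le0.02. \tag{15}
$$
It remains to compare the laws of $(X,y)$ under $\mathbb Q_0$ and $\mathbb Q_1$.

Fix $X\in\mathcal H$. Under $\mathbb Q_0$, the pair $(y,\zeta)$ is centered Gaussian. Let $\Omega\succeq I$ be the covariance of $y$, and let $B=\operatorname{Cov}(y,\zeta)$. Integrating out $e$ turns the extra factor in $\mathsf M_1$ into $\exp(\zeta^\top M\zeta/2)$. This factor has mean $\exp\Lambda(X)$, and it changes the law of $y$ to
$$
N\big(0,\ \Omega+B(I-MV)^{-1}MB^\top\big). \tag{16}
$$

*The design.* By the third condition of $\mathcal H$, the density ratio between the two laws of $X$ lies between $\exp(-2h)$ and $\exp(2h)$. Their total variation distance is at most $Ch$.

*The labels.* By (13), $B$ consists of the target columns of $\mu_0I+\sum_k\phi_k\psi_kK(I+c_kK)^{-1}$. For an eigenvalue $s$ of $K$, the corresponding eigenvalue of this matrix is
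$$
\delta\Big(\eta^{\omega'}-\sum_km_kF_s(u_k)\Big),\qquad F_s(u)=\frac s{(1-u)(1-\gamma u)+us}. \tag{17}
$$
If $R'=1$, this equals $\delta\eta$.

Suppose $R'>1$. Put $z=u/R$ and $t=(1+\gamma-s)/(2\sqrt\gamma)$, so that the denominator of $F_s$ is $1-2tz+z^2$. For $|t|\le1$, both roots lie on the unit circle. The denominator then has modulus at least $(1-|z|)^2\ge h^2/4$ for $|z|\le\exp(-\lambda)$. On $\mathcal H$ we have $|t|\le1+h^2/16$, so the modulus is still at least $h^2/8$.

Thus $F_s$ is analytic and bounded by $Ch^{-2}$ on $|u|\le R'\exp(\lambda)$, and $F_s(1)=1$. Lemma 8 bounds the absolute value of (17) by $C\delta\eta h^{-2}$. In both cases,
$$
\|B\|\le Ch\eta .
$$

The first condition of $\mathcal H$ gives $\|M\|_F\le C\sqrt{n_2}$ if $\chi=0$, and $\|M\|_F\le4n_2/\sqrt p$ if $\chi=1$. In either case $\|M\|_F\le C/\nu$. Therefore
$$
\|B(I-MV)^{-1}MB^\top\|_F\le2\|B\|^2\|M\|_F\le Ch^2 .
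$$
Since $\Omega\succeq I$, the Kullback–Leibler divergence between (16) and $N(0,\Omega)$ is at most $Ch^4$. By Pinsker's inequality, their total variation distance is at most $Ch^2$.

Together with (15), these bounds show that the laws of the data under $\mathbb P_0$ and $\mathbb P_1$ are within $0.04+Ch\le0.1$ in total variation. By Lemma 13, every test of $H_0$ against $H_1(\mu_0/2)$ has risk at least $0.9$. Lemma 6 gives $\mu^\star\ge\mu_0/2\ge ch^3\tau$, which proves the theorem. ∎
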